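# Stretched-Exponential Convergence of Tree Search for POMDP-based Sensor Tasking with Gaussian Measurement Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Receding horizon sensor tasking requires the optimal value of a POMDP with continuous measurements. Existing guarantees for Monte Carlo Tree Search bound the error by a negative power of the number $N$ of simulations. This paper obtains faster convergence by changing the backpropagation rule. We assume a fixed horizon $D$, measurements in $\mathbb R^k$ with additive Gaussian noise and sub-Gaussian signals, rewards that are Hölder functions of the posterior means of sub-exponential features, and an exact Bayes filter that reports likelihoods. The dynamics and sensor functions need not be continuous.

For a fixed finite action space, the error is $O(\exp(-cN^{1/(kD)}))$ exponentially surely. For bounded rewards, and actions drawn from a measurement-independent sampler with regularity exponent $p$, every rate $N^{-\gamma}$ with $\gamma<1/(pD)$ is attained. No planner that accesses the model through the same filter outputs can improve either exponent. For finitely many features and semialgebraic rewards, such as covariance traces, the backpropagation takes time polynomial in $N$.

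## 1. INTRODUCTION

Catalog maintenance in Space Situational Awareness requires a few sensors to be directed among many objects. Because the best later pointing depends on earlier measurements, the problem is naturally posed as a Partially Observable Markov Decision Process (POMDP). A planner must then account for a continuum of possible measurements after every action.

Fedeler, Holzinger and Whitacre [1] address this problem using Monte Carlo Tree Search (MCTS) with double progressive widening [2]. Their search carries a belief at each node and evaluates the likelihood of each sampled measurement. Extending Auger et al. [3], and working with Gaussian likelihoods, they derive an error bound $CN^{-\gamma}$ that holds exponentially surely. With regularity exponent $p=2$, their recursion gives $\gamma=6/205$ for one decision layer and loses a factor of at least five with each further layer. At their search depth of 15, this leaves $\gamma<5\cdot10^{-12}$.

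Later guarantees are also polynomial. Shah et al. [4] treat finitely branching trees. Lim et al. [5] and Kong and Indelman [6] treat continuous observations and finite action spaces. Multilevel methods [7–9] reduce the cost of nesting, and reach error $N^{-1/2+o(1)}$ for nested expectations of fixed depth [8] and for transition laws that are continuous in total variation [9]. These results need weaker access to the model than [1] does. All of them average sampled values, and none has a worst-case rate better than $N^{-1/2}$.

This paper shows that the likelihoods and beliefs already computed in [1] support much faster convergence when the measurement noise is Gaussian. Under Assumptions A1–A3 below, with an exact filter and fixed $k$ and $D$, the contributions are as follows.

- **Finite action spaces.** The error is $O(\exp(-cN^{1/(kD)}))$, so the bound of [1] holds for the new estimator with every $\gamma>0$. A matching lower bound shows that the minimax number of simulations for accuracy $\varepsilon$ is $\Theta(\log^{kD}(1/\varepsilon))$.
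- **Sampled actions.** Suppose rewards are bounded and the regularity hypothesis of [1, 3] holds for a sampler that ignores past measurements. Then every $\gamma<1/(pD)$ is attainable and no $\gamma>1/(pD)$ is. Measurement branching does not enter the exponent. For $p=2$ and $D=15$, the threshold is $1/30$.

The value function has kinks where the best action changes, so it is not the object we approximate. Along a fixed action sequence, the product of the belief and the likelihood is an entire function of the measurements. It can therefore be recovered from a few rollouts, even at measurements far too unlikely to have been sampled. Maximization is performed afterwards.

Several ingredients come from earlier work. Dynamic programming with unnormalized beliefs is classical [10], and Kearns et al. [11] reuse one set of trajectories to evaluate many policies. Least-squares extrapolation of analytic functions is studied in [12, 13]. Our treatment of random sample points is a compression argument in the sense of [14]. The running-time analysis uses ideas from analytic parametrization [15, 16].

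Section 2 describes the model and the search. Section 3 proves the convergence theorem. Section 4 gives the lower bounds and the running time.

## 2. DECISION PROCESSES AND MONTE CARLO TREE SEARCH

### 2.1 Partially-Observable Markov Decision Processes

Fix the horizon $D$, the measurement dimension $k$, and a number $B\ge4k$ known to the planner. Put $m=kD$. Unless stated otherwise, positive constants $c,C,C_i$ depend only on $(k,D,B)$. The Euclidean norm is $|\cdot|$ and the supremum norm of a vector is $\|\cdot\|$.

The state space and the action space $A$ are standard Borel spaces. The initial state has law $b_0$, and $s_t\sim T_t(\cdot\mid s_{t-1},a_t)$ for arbitrary kernels $T_t$. Let $\phi_t(s_t,a_t)$ be a finite or countable vector of measurable features, with posterior mean

$$x_t=E[\phi_t\mid a_{1:t},y_{1:t}].$$

After the actions $\mathbf a=a_{1:t}$, the reward is a known function $\rho_{\mathbf a}(x_{1:t})$. It includes any discount factor and is Borel as a function of the history.

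**A1. Gaussian noise.** The measurement is $y_t=H_t(s_t,a_t)+\xi_t$. Here $H_t$ is measurable, and $\xi_t\sim\mathcal N(0,I_k)$ is independent of $s_t$ and of the past.

**A2. Tails.** Under every fixed action sequence, $Ee^{|H_t|^2/B}\le2$ and $Ee^{\|\phi_t\|/B}\le2$.

**A3. Rewards.** We have $|\rho_{\mathbf a}(0)|\le B$. Whenever $\Lambda\ge1$ and $\|x\|,\|x'\|\le\Lambda$,

$$|\rho_{\mathbf a}(x)-\rho_{\mathbf a}(x')|\le B\Lambda^B\|x-x'\|^{1/B}.$$

A known nonsingular noise covariance is reduced to A1 by whitening. Additional non-Gaussian noise can be placed in the state. For suitable $B$, the admissible rewards include the following.

- Bounded state rewards are obtained by taking $\rho$ linear.
- Changes in weighted covariance traces, as in [1], are polynomials in the first and second moments. They are covered when the state is sub-Gaussian.
- Bounded functions of the beliefs that are Hölder in total variation are covered. Take as features the indicators of a countable generating algebra, and extend the reward to all bounded vectors by McShane's formula.

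A policy $\pi$ selects $a_t$ as a universally measurable function of $y_{1:t-1}$. Its expected total reward is $J(\pi)$, and $V^*=\sup_\pi J(\pi)$.

For a fixed sequence $\mathbf a=a_{1:t}$, put $U=(H_1,\dots,H_t)$ and let $\varphi$ be the standard Gaussian density on $\mathbb R^{kt}$. Define

$$w_{\mathbf a}(y)=E[\varphi(y-U)],\qquad g_{\mathbf a}(y)=E[\phi_t\,\varphi(y-U)].\tag{1}$$

Then $w_{\mathbf a}$ is the density of $y_{1:t}$, and Bayes' rule gives $x_t=g_{\mathbf a}/w_{\mathbf a}$. Put $F_{\mathbf a}=w_{\mathbf a}\,\rho_{\mathbf a}(x_{1:t})$.

Under a policy, the states and measurements have joint law

$$b_0(ds_0)\prod_jT_j(ds_j\mid s_{j-1},a_j)\,\varphi(y_j-H_j(s_j,a_j))\,dy_j,\qquad a_j=\pi_j(y_{1:j-1}).$$

Integrating out the states gives

$$J(\pi)=\sum_{t=1}^D\int_{\mathbb R^{kt}}F_{\pi_{1:t}(y)}(y)\,dy.\tag{2}$$

Thus the open-loop functions $F_{\mathbf a}$ determine the value of every feedback policy.

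### 2.2 Monte Carlo Tree Search

The search has four components.

1. **Nodes.** The action tree $\mathcal T$ has depth $D$, and each internal node has $K$ children. If $A$ is finite, the children are all the actions. Otherwise they are independent draws from a sampler. A node is denoted by its action sequence, with repeated draws treated as separate nodes.

2. **Rollouts.** A simulation follows one root-to-leaf path. At each step it draws $y_t$ from the predictive law, evaluates its likelihood $\omega_t$, and updates the belief. These are the operations used in [1]. They provide $w_{\mathbf a}=\omega_1\cdots\omega_t$ and $g_{\mathbf a}=w_{\mathbf a}x_t$ at the sampled measurements. Each leaf receives $M$ independent simulations, which may all run in parallel.

3. **Fitting.** Let $n$ be the largest integer with $2\binom{n+m}{m}\le M$, so that $n\asymp M^{1/m}$ for large $M$. Put
$$R_0=\Big\lceil\sqrt{4B\log(256D)}\Big\rceil,\qquad R=\lfloor c_0\sqrt n\rfloor,$$
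where $c_0$ is fixed in Lemma 3. The functions (1) are fitted by polynomials of total degree at most $n$. Each recorded point, and each recorded coordinate of $w$ and $g$, may carry an error of up to $n^{-n}$.

4. **Backpropagation.** The Bellman recursion is applied to the fitted functions.

**Algorithm 1.** Tree search with fitted backpropagation.

1. Build $\mathcal T$ and run the $K^DM$ simulations.
2. At each node $\mathbf a$ of depth $t\ge1$, take the first $t$ steps of the $M$ simulations of its first leaf. Keep those whose recorded point lies in $[-R_0-1,R_0+1]^{kt}$.
3. Fit $\hat w_{\mathbf a}$ and each coordinate of $\hat g_{\mathbf a}$ by least squares, taking the minimum-norm solution.
4. Let $\hat x_t$ be $\hat g_{\mathbf a}/\hat w_{\mathbf a}$ with each coordinate clipped to $[-n,n]$. Put $\hat x_t=0$ where $\hat w_{\mathbf a}\le0$. Using the ancestors of $\mathbf a$ for the earlier means, set
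$$\hat F_{\mathbf a}=\mathbf 1_{[-R,R]^{kt}}\,\hat w_{\mathbf a}\,\rho_{\mathbf a}(\hat x_{1:t}).$$
5. Put $\hat W_{\mathbf a}=\hat F_{\mathbf a}$ at the leaves and $\hat F_\varnothing=0$ at the root. At internal nodes set
$$\hat W_{\mathbf a}(y)=\hat F_{\mathbf a}(y)+\max_{\text{children }\mathbf aa}\int_{\mathbb R^k}\hat W_{\mathbf aa}(y,y')\,dy'.\tag{3}$$
6. Return $\hat V=\hat W_\varnothing$ and the policy $\hat\pi$ that takes the first maximizer in (3).

## 3. MODEL AND METHODOLOGY

We first control the measurements at one node, then pass through the decisions. The following notions are taken from [1, 3].

**Definition: Exponentially Sure.** A property holds exponentially surely in $N$ if it fails with probability at most $C\exp(-hN^\eta)$ for some $C,h,\eta>0$.

**Definition: Consistency.** An estimate is consistent with exponent $\gamma$ if, for some constant $C$, the bound $|\hat V-V^*|\le CN^{-\gamma}$ holds exponentially surely.

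The next hypothesis is needed only for sampled actions. In that case we also assume that all rewards lie in $[-B,B]$. The optimal values-to-go $V^*(h)$ and $Q^*(h,a)$ at a history $h$ are then universally measurable and satisfy Bellman's equations [17]. The gap $G(h,a)=V^*(h)-Q^*(h,a)$ lies in $[0,2BD]$.

**Definition: Regularity Hypothesis.** The children of a node $\mathbf a$ are drawn from a law $\mu_{\mathbf a}$. There are $\theta\in(0,1]$ and $p>0$ such that, for every history $h$ with actions $\mathbf a$,

$$\mu_{\mathbf a}\{a:G(h,a)\le\Delta\}\ge\theta\Delta^p\qquad(0<\Delta\le1).\tag{4}$$

In [1, 3] the sampler may also depend on the measurements. If such a sampler satisfies (4) and is bounded above by $\kappa\mu_{\mathbf a}$, then $\mu_{\mathbf a}$ satisfies (4) with $\theta/\kappa$.

### 3.1 Unnormalized Beliefs Are Entire

Fix a node of depth $t$ and put $d=kt$. Let $f$ be $w_{\mathbf a}$ or any coordinate of $g_{\mathbf a}$. By (1) and A2, $f(y)=E[\psi\,\varphi(y-U)]$ with $E|\psi|\le B$. In particular, $f$ is $B$-Lipschitz. Let $f_{\le n}$ be its Taylor polynomial of degree $n$ at the origin.

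**Lemma 1.** *If $|y|\le r$ and $4er^2\le n$, then $|f(y)-f_{\le n}(y)|\le B(er^2/n)^{n/2}$.*

*Proof.* For $z\in\mathbb C^d$ and real $u$, we have $|\varphi(z-u)|\le e^{|\operatorname{Im}z|^2/2}$. Hence $f$ is entire and $|f(z)|\le Be^{|z|^2/2}$. Apply Cauchy's estimate to $\zeta\mapsto f(\zeta y)$ on the circle $|\zeta|=\sqrt j/r$. The homogeneous part of degree $j$ is at most $B(er^2/j)^{j/2}$ at $y$. The sum over $j>n$ is dominated by a geometric series with ratio $(er^2/n)^{1/2}\le1/2$. ∎

### 3.2 Sampled Observations Determine Polynomials

Since $B\ge4k$, we have $Ee^{|\xi_t|^2/B}\le2$. Together with A2 and Markov's inequality, this gives

$$\Pr\big(y_{1:t}\notin[-r,r]^d\big)\le4De^{-r^2/(4B)}.\tag{5}$$

A rollout therefore leaves $I=[-R_0,R_0]^d$ with probability at most $2^{-6}$.

Let $\mathcal P_n$ be the space of real polynomials of degree at most $n$ on $\mathbb R^d$. Its dimension is $\nu=\binom{n+d}{d}\le M/2$. Write $\|P\|_c$ for the sum of the absolute values of the coefficients of $P$.

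The Brudnyi–Ganzburg inequality [18] states that, for measurable $S\subset I$ of positive volume and $P\in\mathcal P_n$,

$$\sup_I|P|\le\Big(\frac{4d\operatorname{vol}I}{\operatorname{vol}S}\Big)^n\sup_S|P|.$$

Expansion in products of Chebyshev polynomials gives $\|P\|_c\le2^d\nu3^n\sup_{[-1,1]^d}|P|$. Hence there is $C_0$ such that, for $n\ge1$,

$$\|P\|_c>C_0^n\quad\Longrightarrow\quad\operatorname{vol}\{y\in I:|P(y)|\le1\}\le2^{-6}.\tag{6}$$

**Lemma 2.** *Let $Y_1,\dots,Y_M$ be independent with density $w_{\mathbf a}$, and let $n\ge1$. With probability at least $1-2^{1-M}$,*

$$\|P\|_c\le C_0^n\max_{i:\,Y_i\in I}|P(Y_i)|\qquad\text{for all }P\in\mathcal P_n.\tag{7}$$

*Proof.* The probability that fewer than $\nu$ points lie in $I$ is at most $2^M(2^{-6})^{M/2}=2^{-2M}$. Almost surely, interpolation in $\mathcal P_n$ at any $\nu$ of the points is uniquely solvable, because the points have a density.

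Outside these exceptional events, the set

$$\{P\in\mathcal P_n:|P(Y_i)|\le1\text{ whenever }Y_i\in I\}$$

is a bounded polytope. If (7) fails, some vertex has $\|P\|_c>C_0^n$. Every vertex interpolates signs $\pm1$ at $\nu$ of the points.

Fix $\nu$ indices and their signs, and condition on those points. This determines the interpolant $P$. Suppose $\|P\|_c>C_0^n$. By (6) and $w_{\mathbf a}\le1$, each remaining point satisfies "$Y_i\notin I$ or $|P(Y_i)|\le1$" with probability at most $2^{-5}$. So $P$ belongs to the polytope with probability at most $2^{-5M/2}$.

There are at most $2^M2^\nu\le2^{3M/2}$ choices of indices and signs. The total failure probability is at most $2^{-M}+2^{-2M}$. ∎

### 3.3 Consistency of Observation Nodes

The fit uses only points in a fixed cube. There the Taylor error is of order $C^nn^{-n/2}$, which is small enough to permit extrapolation to distance of order $\sqrt n$.

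**Lemma 3.** *There are $c_0$ and $n_0$ such that, if $n\ge n_0$ and (7) holds, then on $[-R,R]^d$*

$$|\hat w_{\mathbf a}-w_{\mathbf a}|\le2Be^{-n},\qquad\|\hat g_{\mathbf a}-g_{\mathbf a}\|\le2Be^{-n}.$$

*Proof.* Let $\tilde Y_i$ be the recorded points. Every simulation with $Y_i\in I$ is kept, and for these simulations

$$|P(Y_i)-P(\tilde Y_i)|\le n(R_0+1)^nn^{-n}\|P\|_c.$$

For large $n$, (7) therefore gives

$$\|P\|_c\le2C_0^n\max_{i\text{ kept}}|P(\tilde Y_i)|.\tag{8}$$

Take $f$ as in Section 3.1, with fit $\hat f$. By Lemma 1 and the Lipschitz bound, each kept data value differs from $f_{\le n}(\tilde Y_i)$ by at most $C^nn^{-n/2}$. The vector of values $(\hat f-f_{\le n})(\tilde Y_i)$ is an orthogonal projection of the vector of these differences. Its entries are thus at most $\sqrt M\,C^nn^{-n/2}$ in absolute value. Since $M\le C^n$, (8) yields

$$\|\hat f-f_{\le n}\|_c\le C_1^nn^{-n/2}.$$

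Choose $c_0=\min\{(eC_1)^{-1},(e^3m)^{-1/2}\}$, and take $n_0$ large enough that $R\ge1$. On $[-R,R]^d$, a second use of Lemma 1 gives

$$|\hat f-f|\le(C_1R/\sqrt n)^n+B(emR^2/n)^{n/2}\le2Be^{-n}.$$

The event (7) does not depend on $f$, so this holds for all coordinates at once. ∎

**Lemma 4.** *If $n\ge n_0$ and (7) holds at $\mathbf a$ and at its non-root ancestors, then $\|\hat F_{\mathbf a}-F_{\mathbf a}\|_{L^1}\le Ce^{-cn}$.*

*Proof.* Hold the fitted functions fixed. Expectations refer to a fresh $Y$ with density $w_{\mathbf a}$. Write $w_j,g_j$ for the functions at the ancestor of depth $j$, and $\rho=\rho_{\mathbf a}$.

At any point where $\|x_j\|\le n$, we claim that

$$w_j\|\hat x_j-x_j\|\le\|\hat g_j-g_j\|+3n|\hat w_j-w_j|.\tag{9}$$

If $\hat w_j\le0$, the left side is at most $nw_j\le n|\hat w_j-w_j|$. If $\hat w_j>0$, clipping does not increase the distance to $x_j$. Hence

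$$\hat w_j\|\hat x_j-x_j\|\le\|\hat g_j-\hat w_jx_j\|\le\|\hat g_j-g_j\|+n|\hat w_j-w_j|.$$

Since $\|\hat x_j-x_j\|\le2n$, this proves (9).

Let $\Omega$ be the event that $Y\in[-R,R]^d$ and $\|x_j\|\le n$ for all $j\le t$. The prefix $Y_{1:j}$ has density $w_j$, so (9) and Lemma 3 give

$$E[\mathbf 1_\Omega\|\hat x_j-x_j\|]\le Cn(2R)^me^{-n}.$$

By A3 and Jensen's inequality,

$$E[\mathbf 1_\Omega|\rho(\hat x_{1:t})-\rho(x_{1:t})|]\le Bn^B\big(Cn(2R)^me^{-n}\big)^{1/B}\le Ce^{-cn}.\tag{10}$$

Conditional Jensen gives $Ee^{\|x_j\|/B}\le2$. With (5), it follows that

$$\Pr(\Omega^c)\le4De^{-R^2/(4B)}+2De^{-n/B}\le Ce^{-cn}.$$

Assumption A3 also gives $E\rho(x_{1:t})^2\le C$ and $|\rho(\hat x_{1:t})|\le Cn^{B+1}$. By Cauchy–Schwarz,

$$E\big[\mathbf 1_{\Omega^c}\big(|\rho(x_{1:t})|+|\rho(\hat x_{1:t})|\big)\big]\le Ce^{-cn}.\tag{11}$$

Finally, Lemma 3 gives

$$\int_{[-R,R]^d}|\hat w_{\mathbf a}-w_{\mathbf a}|\,|\rho(\hat x_{1:t})|\,dy\le Cn^{B+1}(2R)^me^{-n}.\tag{12}$$

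The required norm is at most the sum of the left sides of (10), (11) and (12). ∎

### 3.4 Consistency of Decision Nodes

Let $V_{\mathcal T}$ be the supremum of $J(\pi)$ over policies that follow the tree. Such a policy may use all past measurements to select a child.

**Lemma 5.** *Let $\mathcal E=\sum_{\mathbf a\ne\varnothing}\|\hat F_{\mathbf a}-F_{\mathbf a}\|_{L^1}$. Then $|\hat V-V_{\mathcal T}|\le\mathcal E$ and $J(\hat\pi)\ge V_{\mathcal T}-2\mathcal E$.*

*Proof.* Define $\hat J$ by replacing $F$ with $\hat F$ in (2). For every policy on the tree, $|\hat J(\pi)-J(\pi)|\le\mathcal E$. Backward induction in (3) shows that $\hat J(\pi)\le\hat V$ for all such policies, with equality for $\hat\pi$. Both claims follow. ∎

**Lemma 6.** *Suppose that rewards lie in $[-B,B]$ and that (4) holds. For $0<\Delta\le1$,*

$$\Pr(V^*-V_{\mathcal T}>2D\Delta)\le\frac{2BD}{\Delta}\,e^{-\theta K\Delta^p}.$$

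*Proof.* Let $\pi$ select the first child of least gap at every history. Let $G_t$ be the gap of its action at step $t$. Telescoping Bellman's equations gives

$$V^*-J(\pi)=\sum_tE[G_t\mid\mathcal T]\le D\Delta+2BD\,Z,\qquad Z=\sum_t\Pr(G_t>\Delta\mid\mathcal T).$$

The history before step $t$ depends on the tree only through its first $t-1$ levels. Given those levels and that history, the next $K$ actions are independent draws from $\mu_{\mathbf a}$. Hence $EZ\le De^{-\theta K\Delta^p}$. Apply Markov's inequality to the event $2BZ>\Delta$. ∎

### 3.5 Proof Conclusion

**Theorem 1.** *Assume A1–A3. Given a budget of $N$ simulations with the exact filter, run Algorithm 1 with $M=\lfloor N/K^D\rfloor$.*

*(a) Let $A$ be finite and $K=|A|$. There are $c,C,M_0>0$, depending only on $(k,D,B)$, such that for $M\ge M_0$,*

$$\max\{|\hat V-V^*|,\ V^*-J(\hat\pi)\}\le CK^D\exp\big(-cM^{1/(kD)}\big)\tag{13}$$

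*with probability at least $1-2DK^D2^{-M}$.*

*(b) Let actions be sampled, let rewards lie in $[-B,B]$, and assume (4). Take $K=\lfloor N^\alpha\rfloor$ with $0<\alpha<1/D$. For every $0<\gamma<\alpha/p$, the left side of (13) is $O(N^{-\gamma})$ exponentially surely. Thus every consistency exponent below $1/(pD)$ is attained by a suitable $\alpha$.*

*Proof.* Condition on $\mathcal T$, which has at most $DK^D$ non-root nodes. Choose $M_0$ so that $n\ge n_0$. By Lemma 2, (7) holds at all these nodes except with probability $2DK^D2^{-M}$. Lemma 4 then gives $\mathcal E\le CK^D\exp(-cM^{1/m})$.

In case (a), $V_{\mathcal T}=V^*$, and Lemma 5 proves (13).

In case (b), $M\ge\lfloor N^{1-D\alpha}\rfloor$, so the bound on $\mathcal E$ is $o(N^{-\gamma})$. Apply Lemma 5, and Lemma 6 with $\Delta=N^{-\gamma}$. The error is at most $2DN^{-\gamma}+2\mathcal E$, except with probability

$$2DN2^{-M}+2BDN^\gamma\exp(-\theta N^{\alpha-p\gamma}/2).$$

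Both $1-D\alpha$ and $\alpha-p\gamma$ are positive, so the bound is exponentially sure. ∎

For a fixed finite action space, accuracy $\varepsilon$ with probability $1-\varepsilon$ therefore takes $O(\log^{kD}(1/\varepsilon))$ simulations. The state dimension and the number of features enter only through $B$. In case (b), the algorithm does not need to know $p$ or $\theta$.

## 4. COMPLEXITY RESULTS

For the lower bounds, a planner may be randomized and adaptive, and may even choose the measurements. Each of its $N$ queries follows one sequence of actions and measurements, and returns the likelihoods and feature means along that sequence. The planner knows the reward functions and has no other access to the model. This includes Algorithm 1 and searches that branch from previously visited histories.

### 4.1 Finite Action Spaces

**Theorem 2.** *For every finite action space, every $N\ge1$ and every planner making $N$ queries, there is a model satisfying A1–A3 on which*

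$$\Pr\big(|\hat V-V^*|\ge\exp(-CN^{1/(kD)})\big)\ge0.7.$$

*The only nonzero reward in this model is the negative of a terminal posterior variance.*

*Proof.* The hidden state is a static pair $(U,\sigma)$. Here $U=(u_1,\dots,u_D)\sim\mathcal N(0,I_m)$, and $\sigma\in\{-1,1\}$ has $E[\sigma\mid U]=\psi(U)$ for an unknown function $|\psi|\le1$. Actions have no effect, and $y_t=u_t+\xi_t$. The only nonzero feature is $\phi_D=\sigma$, and the reward is $x_D^2-1$. Assumptions A1–A3 hold because $B\ge4k$. The value is

$$V^*=\mathcal Q(\psi)-1,\qquad\mathcal Q(\psi)=E\big[E[\psi(U)\mid y_{1:D}]^2\big].$$

Let $h_\beta$ be the orthonormal Hermite polynomials for the law of $U$, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. We use Mehler's formula [19] and Cramér's inequality [20, 22.14.17] in the forms

$$\mathcal Q(\psi)=\sum_\beta2^{-\deg h_\beta}\langle\psi,h_\beta\rangle^2,\qquad|h_\beta(u)|\le2^me^{|u|^2/4}.$$

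In this proof, let $n$ be the least integer with $\nu=\binom{n+m}{m}\ge N+2$. Then $1\le n\le CN^{1/m}$. Consider the $\nu$-dimensional space of functions $\psi=Pe^{-|u|^2/4}$ with $\deg P\le n$.

Suppose $\langle P,P\rangle=1$. Cramér's inequality gives $\sup|\psi|\le2^m\sqrt\nu$. The recurrence $uh_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1}$ gives $E[|U|^2P(U)^2]\le4m(n+1)$. Jensen's inequality then gives $\langle\psi,P\rangle\ge e^{-m(n+1)}$, while Mehler's formula gives $\mathcal Q(\psi)\ge2^{-n}\langle\psi,P\rangle^2$. By homogeneity,

$$\sup|\psi|^2\le e^{C_2n}\mathcal Q(\psi)\tag{14}$$

throughout this space.

Choose a basis $\psi_1,\dots,\psi_\nu$ that is orthonormal for $\mathcal Q$. Draw

$$\psi=\tau\sum_jZ_j\psi_j,\qquad Z\sim\mathcal N(0,I_\nu),\qquad\tau^2=\frac{e^{-C_2n}}{100\nu}.$$

Then $\mathcal Q(\psi)=\tau^2|Z|^2$. By (14) and Markov's inequality, $|\psi|\le1$ with probability at least $0.99$. For the other draws, answer queries by the same linear formula and extend the planner arbitrarily.

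The likelihoods do not depend on $Z$. Each query therefore reveals only one linear functional of $Z$, namely $E[\psi(U)\mid y_{1:D}]$. Condition on the planner's random seed and, successively, on the answers. The projection of $Z$ onto the queried directions is known. Its orthogonal component remains standard Gaussian and has dimension at least two.

Thus $|Z|^2$ is a known number plus a chi-squared variable with at least two degrees of freedom. Its conditional density is at most $1/2$, so

$$\Pr\big(|\hat V-(\mathcal Q(\psi)-1)|\le\tau^2/4\big)\le1/4.$$

With probability at least $0.74$, the draw defines a valid model and the error exceeds $\tau^2/4$. Some valid model therefore has at least this failure probability. Finally, $\tau^2/4\ge\exp(-CN^{1/m})$. ∎

### 4.2 Sampled Actions

The exponent in Theorem 1(b) is matched by the standard hidden-leaf construction.

**Proposition 1.** *Fix $p>0$ and $\theta\in(0,1]$. For every planner making $N\ge1$ queries, some model satisfying the hypotheses of Theorem 1(b) gives error at least $c_pN^{-1/(pD)}$ with probability at least $0.45$. Here $c_p>0$ depends only on $p$.*

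*Proof.* Let $A=[0,1)$ with the uniform sampler. Measurements are pure noise, and the state records the actions. Put $L=\lceil(10N)^{1/D}\rceil$ and $\varepsilon=L^{-1/p}$. Divide $A^D$ into $L^D$ equal cubes.

The terminal reward is the mean of a single feature. In the null model this feature is zero. In each alternative it is $\varepsilon$ on one cube and zero elsewhere. All gaps are at most $\varepsilon$, and a sampled action has gap zero with probability at least $1/L=\varepsilon^p$. Hence (4) holds.

In the null model, some cube is queried with probability at most $0.1$. Couple that run with a run on the corresponding alternative. The outputs agree with probability at least $0.9$, while the values differ by $\varepsilon$. On one of the two models, the error is at least $\varepsilon/2$ with probability at least $0.45$. ∎

### 4.3 Cost of Backpropagation

It remains to check that the saving in simulations is not lost in evaluating (3).

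**Proposition 2.** *Fix $k,D,B$ and a finite number of features. Suppose the rewards belong to a fixed finite list of semialgebraic functions defined over $\mathbb Q$. Record the data to $O(n\log n)$ bits. Then $\hat V$ and the root action values in (3) can be computed within $2^{-M}$ using a number of bit operations polynomial in $N$, excluding the filter calls.*

Semialgebraic sets and graphs are encoded by formulas with densely written integer polynomials. We use Collins's theorem [21] in the following form. When the total number of variables is bounded, quantifier elimination takes polynomial time. So does the construction of a cylindrical decomposition compatible with a given list of sets, including a formula for each cell.

A *piecewise polynomial* is a function given by polynomials with rational coefficients on finitely many semialgebraic pieces. Sums and maxima of a list of such functions can be formed in polynomial time by common refinement.

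The next lemma is an auxiliary tool. Its method, geometric subdivision near complex singularities, comes from Yomdin [15] and Binyamini and Novikov [16]. We prove the algorithmic form that is needed here.

**Lemma 7.** *Fix $d$. Given a semialgebraic function $f:[0,1]^d\to[-1,1]$ and $\ell\in\mathbb N$, one can compute a piecewise polynomial $\tilde f$ with $|\tilde f|\le1$ and $\|f-\tilde f\|_{L^1}\le2^{-\ell}$. The time is polynomial in $\ell$ and the input length.*

*Proof.* We use induction on $d$. For $d=0$, use bisection. For $d\ge1$, write the argument as $(y,z)\in[0,1]^{d-1}\times[0,1]$.

*Singularities.* Multiply $(v-2)(v-3)$ by all nonzero polynomials in the formula for the graph, and let $P(y,z,v)$ be the squarefree part. The graph has empty interior, so $P$ vanishes on it. The resultant $\Theta=\operatorname{Res}_v(P,\partial_vP)$ is a nonzero polynomial. Wherever $\Theta\ne0$, the polynomial $P(y,z,\cdot)$ has full degree and simple roots.

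Discard the null set of $y$ for which $\Theta(y,\cdot)\equiv0$. For an integer $j_0$ chosen below, put $\eta=(4/5)^{j_0}$ and

$$\mathcal Z(y)=\{0\}\cup\{\operatorname{Re}\zeta:\zeta\in\mathbb C,\ \Theta(y,\zeta)=0\},\qquad\Sigma=\{0\}\cup\{\pm(4/5)^j:0\le j\le j_0\}.$$

Compute a cylindrical decomposition compatible with the graph, the cube, the discarded set, and the null set $\{(y,z):z\in\mathcal Z(y)+\Sigma\}$. Each open cell in the cube has the form

$$\{(y,z):y\in S,\ z_-(y)<z<z_+(y)\}.$$

It avoids both null sets, and $f$ is continuous on it.

Put $\lambda=z_+-z_-$ and discard the fibers with $\lambda\le\eta$. The number of cells is polynomial in $j_0$ and the input length. A polynomially bounded $j_0$ therefore makes the discarded volume at most $2^{-\ell-2}$.

*Interpolation.* Consider a remaining fiber. Let $\zeta$ be a point of $\mathcal Z(y)$ nearest to its midpoint, at distance $\delta\le1$. The fiber lies between consecutive points of $\zeta+\Sigma$. Since $\lambda>\eta$, these points have distances $(4/5)^{j+1}$ and $(4/5)^j$ from $\zeta$ for some $j$. Hence $\lambda\le\delta/4$.

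It follows that $\Theta(y,\cdot)$ has no zero in the open disc of radius $4\lambda$ about the midpoint. On this disc the roots of $P$ form holomorphic branches that never meet. By continuity, $f(y,\cdot)$ follows one branch along the fiber. This branch omits the values 2 and 3, because those constants are other branches. Schottky's theorem bounds it by an absolute constant $C_3$ on the concentric disc of radius $3\lambda$.

Let $L_1,\dots,L_r$ be the Lagrange polynomials for the nodes $i/(r+1)$, and put $v_i(y)=f\big(y,z_-+i\lambda/(r+1)\big)$. The interpolation remainder formula and Cauchy's estimate on discs of radius $2\lambda$ give

$$\Big|f(y,z)-\sum_{i=1}^rv_i(y)\,L_i\Big(\frac{(z-z_-(y))\,\chi(y)}{\eta}\Big)\Big|\le C_32^{-r},\qquad\chi=\frac{\eta}{\lambda}.\tag{15}$$

Choose $r=\ell+O(1)$ so that the right side is at most $2^{-\ell-2}$.

*Induction.* Extend $v_i$, $z_-$ and $\chi$ by zero outside the retained part of $S$. They are semialgebraic functions of $d-1$ variables, bounded by one. Each is defined using a bounded number of quantified variables, so its graph is computable in polynomial time.

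As a polynomial in $(z,v_1,\dots,v_r,z_-,\chi)$, the sum in (15) has Lipschitz constant $2^{\operatorname{poly}(r,j_0)}$ on $[-1,1]^{r+3}$. Apply the induction hypothesis to each of $v_i,z_-,\chi$, and substitute the results. Polynomially many bits of accuracy make the total additional error at most $2^{-\ell-2}$.

Use the resulting piecewise polynomial on the retained part of each cell, use zero elsewhere, and clip to $[-1,1]$. The recursion has fixed depth, and each level makes polynomially many calls of polynomial size. ∎

*Proof of Proposition 2.* The least-squares fits are computed in exact rational arithmetic in polynomial time. Each $\hat F_{\mathbf a}$ is then semialgebraic, is defined with a bounded number of variables, and is bounded by $2^{\operatorname{poly}(M)}$. After rescaling, Lemma 7 approximates it by a piecewise polynomial.

To integrate out one coordinate of a piecewise polynomial, take a compatible cylindrical decomposition. An open cell contributes

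$$\mathbf 1_S(y)\big(\Psi(y,z_+(y))-\Psi(y,z_-(y))\big),$$

where $\Psi$ is a polynomial antiderivative. This function is semialgebraic and has a bound of polynomial bit length. Apply Lemma 7 to each rescaled contribution separately, and then add the results. Sums and maxima in (3) are formed exactly.

Each root-to-leaf path contains a bounded number of these stages, so all sizes remain polynomial. On the unit cube, integration does not increase an $L^1$ error, and errors at most add under sums and maxima. Undoing the rescaling of the domain costs a factor of at most $(2R)^m$. Polynomially many bits of accuracy at each stage therefore give total error at most $2^{-M}$. ∎

For a fixed finite action space and rewards of this kind, both the number of simulations and the arithmetic are polynomial in $\log(1/\varepsilon)$.

## 5. DISCUSSION

Likelihoods play a different role here than in [1]. There, measurements are drawn from their predictive density $w$ and are then revisited in proportion to $w$. The resulting weighted mean of a function $V$ tends to $\int Vw^2/\int w^2$, which generally differs from $\int Vw$. For example, take $s\sim\mathcal N(0,1)$, $y=s+\xi$ and reward $E[s\mid y]^2=y^2/4$. The value is $1/2$, while the weighted mean tends to $1/4$. Algorithm 1 uses likelihoods as regression data and has no such bias. Our comparisons refer to the rates stated in [1], and no step of its proof is used.

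Some assumption on the noise is necessary. If a measurement reveals a uniformly distributed state exactly, the problem includes integration of an arbitrary bounded function. The optimal randomized error for that problem is of order $N^{-1/2}$ [22].

The results have three main limitations. First, they are asymptotic at fixed $kD$. The constants and the degree of the polynomial in Proposition 2 grow rapidly with $kD$, and no practical advantage is claimed for the scenario simulated in [1]. Second, the filter must be exact up to the stated rounding. Such filters exist for finite state spaces and switching linear-Gaussian models, but the extended Kalman filter used in the simulations of [1] is an approximation. Third, Theorem 1(b) does not cover a measurement-dependent sampler unless a dominating law can be sampled. It also remains open whether the full factor $|A|^D$ must multiply $\log^{kD}(1/\varepsilon)$.

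## 6. CONCLUSION

Under Gaussian measurement noise and Assumptions A2 and A3, rollouts of an exact filter determine the value of a fixed-horizon POMDP with finitely many actions to stretched-exponential accuracy. The minimax number of simulations is $\Theta(\log^{kD}(1/\varepsilon))$. With bounded rewards and a regular measurement-independent action sampler, the supremum of the attainable consistency exponents is $1/(pD)$. Both rates are obtained by fitting unnormalized beliefs before maximizing over actions.
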